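# The ramping margin that guarantees a power price equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Troha and Hauser prove that their term structure model has an equilibrium power price, assuming that the power plants can jointly follow the demand. We ask how much spare ramping capability makes this automatic. Suppose that each plant has equal up and down ramp limits and that demand lies between zero and the total capacity. We show that an equilibrium exists if the change in demand between any two delivery times is at most $1-\sin\theta=0.32638\ldots$ times the largest change the plants could produce between them, where $\theta=\cos\theta$. No larger constant works for all fleets and horizons, even if any fixed number of delivery times is examined at once. We also find the exact constant when all plants share some other ratio of up to down limits. As a consequence, the $K$-divisibility constant of the couple $(C,C^1)$ on an interval, with the seminorm $\|f'\|_\infty$ on $C^1$, equals $1/(1-\sin\theta)=3.0638\ldots$

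**Key words.** electricity, competitive equilibrium, ramp constraints, $K$-divisibility, martingales.

## 1. Introduction

In the model of Troha and Hauser [14], mean-variance producers with capacity and ramp constraints sell forward contracts to consumers with inelastic demand. The existence theorem assumes that some strictly feasible production plan meets the demand. Without ramp constraints, this can be checked one delivery time at a time. With them, it is a condition on the whole demand curve, and fast and slow plants must share the work. Three lines of research bear on such conditions.

The first compares the ramps required by demand with the ramps available from the plants, separately for each duration. Examples are the flexibility measure of [9], the envelopes of [11], and the recent screening method of [16], which compares a state-dependent capability curve with the demand during a ramp event. Such comparisons are easy to compute. They do not by themselves produce one plan that serves a succession of rises and falls.

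The second describes exactly what a collection of devices can deliver. For storage units that only discharge, a single curve suffices [8]. For ramp-limited plants, feasibility of a given demand is a linear program, and the equilibrium can be computed by quadratic programming [15]. This decides each instance, but does not say how far the simpler comparisons can mislead.

The third comes from interpolation theory. By the $K$-divisibility theorem of Brudnyi and Krugljak [4], a function whose modulus of continuity is bounded by a sum of concave moduli splits into summands that obey the individual moduli, up to a universal factor. The least such factor is the $K$-divisibility constant $\gamma$ of the couple $(C,C^1)$. Krugljak showed that $\gamma>1$. The best bounds known to us are
$$1.52\ldots=\frac{3+2\sqrt2}{1+2\sqrt2}\le\gamma\le3+2\sqrt2=5.82\ldots$$
The lower bound is due to Podogova, and the upper bound, valid for all Banach couples, to Cwikel, Jawerth and Milman [6]. See [1] for this history.

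We determine the exact margin at which the two-time comparison guarantees an equilibrium, for fleets whose plants share a common ratio of up to down ramp limits. For equal limits the answer is as follows. If every two delivery times can be served, then enlarging every plant by the factor $3.064$ guarantees an equilibrium. On the other hand, for each $k$ there is a market in which every $k$ delivery times can be served, but tripling every plant does not produce an equilibrium. The same results give $\gamma=3.0638\ldots$

Our proofs use three familiar ideas. The reduction of alternating sequences is the rainflow rule of fatigue analysis [10, 3]. Pairing a special function with an extremal martingale is Burkholder's method [5]. Representing a martingale on widely separated scales is a transference device, as in [2]. The particular function and martingale, and the resulting constants, are new to our knowledge.

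Section 2 describes the market and defines the margin. Section 3 proves that the margin is sufficient and sharp, and evaluates it. Section 4 concludes.

## 2. Problem description

Power is delivered at times $T_1<\dots<T_{T'}$, each covered by finitely many forward contracts. The expected electricity prices $\mathbb E[\Pi]$ are determined in equilibrium. Expected fuel and emission prices and all covariances are given. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

### 2.1. Producer

Each plant $r$ in a finite set $R$ belongs to a producer $p\in P$. Its production $W_r$ is *feasible* if, for all $j$,
$$0\le W_r(T_j)\le\overline W_r,\qquad -b\rho_r\le\frac{W_r(T_{j+1})-W_r(T_j)}{T_{j+1}-T_j}\le a\rho_r. \tag{2.1}$$
Here $\overline W_r,\rho_r>0$ are arbitrary. The numbers $a,b>0$, normalized by $a+b=1$, are **the same for all plants**. For equally spaced delivery times, this common ratio is our only restriction on the production constraints of [14].

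Producer $p$ sells exactly its production at each delivery time, and buys the fuel and emission certificates that this requires. These are linear constraints on its vector $v_p$ of trades and production, whose electricity part is $V_p$. It maximizes
$$-\mathbb E[\pi_p]^\top v_p-\tfrac12\lambda_p v_p^\top Q_pv_p,$$
where $\pi_p$ is the corresponding price vector, $Q_p$ its covariance matrix, and $\lambda_p>0$.

### 2.2. Consumer

Consumer $c\in C$ buys contracts $V_c$ that cover a fixed share of the demand $D(T_j)$, and maximizes
$$-\mathbb E[\Pi]^\top V_c-\tfrac12\lambda_cV_c^\top Q_cV_c.$$
The shares sum to one. As in [14], demand is known in advance and all trades are bounded. We take these bounds large enough to accommodate every feasible production plan and the demand it meets.

### 2.3. The ramping margin

A demand $D$ *can be served* if $D=\sum_rW_r$ with every $W_r$ feasible. It can be served *on a subset* of the delivery times if this holds after the other times are discarded. Put
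$$\overline W=\sum_r\overline W_r,\qquad\omega(x)=\sum_r\min(\overline W_r,\rho_rx).$$
In time $x$, total production can rise by at most $\omega(ax)$ and fall by at most $\omega(bx)$. The function $\omega$ is subadditive, and $\omega(x)/x$ is nonincreasing.

For $0<u<1$ and a parameter $\eta>0$, define
$$g(u)=u^a(1-u)^b,\qquad H(u)=\int_0^us^{a-1}(1-s)^{b-1}\,ds,$$
$$X_1(u)=\eta\Big(\frac u{1-u}\Big)^a,\qquad X_0(u)=-\eta\Big(\frac{1-u}u\Big)^b.$$
Both $X_1$ and $X_0$ are increasing, and
$$g'=(a-u)H',\quad X_1=\eta uH',\quad X_0=-\eta(1-u)H',\quad\eta g=(1-u)X_1=-uX_0. \tag{2.2}$$
Let $u_\pm$ solve $X_1(u_+)=a$ and $X_0(u_-)=-b$. In the variable $v=u/(1-u)$, these points are $v_+=(a/\eta)^{1/a}$ and $v_-=(\eta/b)^{1/b}$. Thus $u_-<u_+$ exactly when $\eta<a^bb^a$. The *ramping margin* is
$$\alpha=\alpha(a)=\max_{0<\eta<a^bb^a}\eta\,\big[H(u_+)-H(u_-)\big]. \tag{2.3}$$

The expression is positive and tends to zero at both ends of the interval, so the maximum is attained. From now on $\eta$ is a maximizer. Since $dH/d\log v=g$, the first order condition and (2.2) give
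$$H(u_+)-H(u_-)=\frac{g(u_+)}a+\frac{g(u_-)}b,\qquad\alpha=1-u_++u_-. \tag{2.4}$$

## 3. Analysis of the model

**Definition 3.1.** A *competitive equilibrium* (CE) consists of expected electricity prices and optimal decisions of all players at those prices, such that $\sum_pV_p+\sum_cV_c=0$.

We start with the standard welfare argument; compare [15].

**Proposition 3.2.** *A CE exists if and only if $D$ can be served.*

*Proof.* In a CE, summing the clearing conditions for each delivery time gives $D=\sum_rW_r$.

Conversely, suppose that $D$ can be served. Maximize the sum of all utilities subject to the players' constraints and market clearing. The terms containing $\mathbb E[\Pi]$ cancel, which leaves a concave quadratic function on a nonempty polytope. All constraints are linear, so the clearing constraints have Lagrange multipliers. Take these as $\mathbb E[\Pi]$. The Lagrangian then separates into the players' problems, so the maximizer is a CE. ∎

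### 3.1. Existence of solution

An *alternating sequence* is an increasing list of delivery times, labelled alternately as peaks and troughs. For a function $f$, put
$$\Sigma(f)=\sum_{\text{peaks }s}f(s)-\sum_{\text{troughs }s}f(s).$$
The interval between consecutive points is a *gap*. It is *rising* if it ends in a peak and *falling* otherwise. A gap of duration $x$ is given the *signed length* $S=ax$ if it is rising and $S=-bx$ if it is falling. Its *length* is $|S|$.

We reduce the sequence by repeating the following step, breaking ties arbitrarily.

1. Choose a gap of least length, record that length, and delete both its endpoints.
2. If the gap had two neighbors, merge the three gaps, adding their signed lengths. Otherwise discard the gap and its neighbor, if any.

Let $e_1,e_2,\dots$ be the recorded lengths. A merged gap has the sign of the two neighbors and is at least as long as either. Hence $0<e_1\le e_2\le\cdots$. At every stage, rising gaps have $S>0$, falling gaps have $S<0$, and
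$$-bx\le S\le ax. \tag{3.1}$$
At most one point survives. Put $\chi=1$ if a peak survives and $\chi=0$ otherwise.

**Lemma 3.3.** *After $i$ steps, the deleted points can be partitioned into pairs that bound original gaps of total length $e_1+\dots+e_i$.*

*Proof.* We keep the deleted points inside each current gap paired consecutively. If that gap consists of $2l+1$ original gaps, the pairs bound those numbered $2,4,\dots,2l$. When its endpoints are deleted, use those numbered $1,3,\dots,2l+1$ instead. The total length grows by the alternating sum of these $2l+1$ lengths, which is the recorded length. The pairing remains consecutive inside the merged gap. ∎

**Lemma 3.4.** *The maximum of $\Sigma(W_r)$ over feasible $W_r$ is*
$$\chi\overline W_r+\sum_i\min(\overline W_r,\rho_re_i).$$

*Proof.* By scaling, assume $\rho_r=1$. For the upper bound, perform only the steps with $e_i<\overline W_r$. By Lemma 3.3 and (2.1), the deleted points contribute at most the sum of these $e_i$. Each remaining peak contributes at most $\overline W_r$, and each remaining trough at most zero. The number of remaining peaks is $\chi$ plus the number of remaining steps.

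For attainment, we construct by induction values in $[0,\overline W_r]$ that move across each gap in its direction, by at most its length. If there is no gap shorter than $\overline W_r$, take $\overline W_r$ at peaks and $0$ at troughs.

Otherwise let $e=e_1<\overline W_r$, and take the values constructed for the sequence obtained after one step. Suppose the deleted gap is falling. Let its left and right neighbors have lengths $d,d'\ge e$, and let $A,A'$ be the values at their outer endpoints. Then $0\le A'-A\le d-e+d'$. Consequently
$$h:=\max(e,\ A,\ A'+e-d')\le\min(\overline W_r,\ A+d,\ A'+e).$$
Assign $h$ to the deleted peak and $h-e$ to the deleted trough. All requirements hold, and $\Sigma$ increases by $e$. If a neighbor is missing, omit the terms that involve it. A rising gap is handled by the reflection $W\mapsto\overline W_r-W$.

Finally, interpolate linearly and extend by constants to the other delivery times. ∎

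**Proposition 3.5.** *The demand $D$ can be served if and only if every alternating sequence satisfies*
$$\Sigma(D)\le\chi\overline W+\sum_i\omega(e_i). \tag{3.2}$$

*Proof.* Necessity follows from Lemma 3.4. For sufficiency, take $y=(y_0,\dots,y_{T'})$ and write $\langle y,f\rangle=\sum_j(y_{j-1}-y_j)f(T_j)$. If $z_0=y_0$ and $z_{T'}=y_{T'}$, summation by parts shows that every feasible $W_r$ satisfies
$$\begin{aligned}\langle y,W_r\rangle\le\Gamma_r(y,z):={}&\overline W_r\sum_{j=1}^{T'}(z_{j-1}-z_j)^+\\&+\rho_r\sum_{j=1}^{T'-1}(T_{j+1}-T_j)\big[a(y_j-z_j)^++b(y_j-z_j)^-\big].\end{aligned} \tag{3.3}$$
The differences $y_j-z_j$ are multipliers for the ramp constraints, and linear programming duality gives $\max_{W_r}\langle y,W_r\rangle=\min_z\Gamma_r(y,z)$.

If $D$ cannot be served, a separating hyperplane therefore yields $y$ and vectors $z^r$ with
$$\langle y,D\rangle>\sum_r\Gamma_r(y,z^r).$$
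Both sides are the integrals, over $s\in\mathbb R$, of their values at the indicator vectors $1_{\{y>s\}}$ and $1_{\{z^r>s\}}$. So the strict inequality also holds for some vectors with entries in $\{0,1\}$. For such $y$, the nonzero differences alternate between $1$ and $-1$, and $\langle y,\cdot\rangle$ is the functional $\Sigma$ of an alternating sequence. By (3.3) and Lemma 3.4, this sequence violates (3.2). ∎

To verify (3.2), we attach a potential to each gap. Let the gap have duration $x$ and signed length $S$, and let $\Delta$ be the increment of $D$ across it. For $w>0$, put
$$U_w=wS^++\min_{u_-\le u\le u_+}\Big\{\frac\eta\alpha\big[H(u)-H(u_-)\big]\Delta-w\big[\eta g(u)x+uS\big]\Big\}. \tag{3.4}$$
Call a rising gap *$w$-admissible* if $\Delta\le\alpha awx$, and a falling gap $w$-admissible if $-\Delta\le\alpha bwx$.

**Lemma 3.6.** *For gaps satisfying (3.1), the following hold.*

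1. *$U_w\le wS^+$ and $U_w\le\Delta+wS^-$.*
2. *A $w$-admissible gap has $U_w=\Delta$ if $S=ax$, and $U_w=0$ if $S=-bx$.*
3. *If a gap is $w$-admissible and $\tilde w\ge w$, then $U_{\tilde w}\le U_w$.*
4. *$U_w-wS^+$ is superadditive in $(x,S,\Delta)$.*

*Proof.* By (2.2) and (2.3), the choices $u=u_-$ and $u=u_+$ in (3.4) give
$$wS^+-wu_-(S+bx)\qquad\text{and}\qquad\Delta+wS^-+w(1-u_+)(S-ax). \tag{3.5}$$
This proves point 1.

Let $\phi(u)$ be the expression in braces. Then
$$\phi'=\frac\eta\alpha H'\Delta-w\big[\eta(a-u)H'x+S\big].$$
For a $w$-admissible gap, (2.2) gives
$$\phi'\le w(X_1x-S)\ \text{ if it is rising},\qquad\phi'\ge w(X_0x-S)\ \text{ if it is falling}. \tag{3.6}$$
On $[u_-,u_+]$ we have $X_1\le a$ and $X_0\ge-b$. Thus the minimum is attained at $u_+$ when $S=ax$, and at $u_-$ when $S=-bx$. Point 2 follows from (3.5).

For point 3, let $u$ be a minimizer for $w$. It suffices to show that the coefficient of $w$ in (3.4), at this $u$, is nonpositive.

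For a rising gap, the coefficient is $(1-u)(S-X_1(u)x)$. If $u<u_+$, then $\phi'(u)\ge0$, and (3.6) gives $S\le X_1(u)x$. If $u=u_+$, this inequality is (3.1).

For a falling gap, the coefficient is $u(X_0(u)x-S)$. If $u>u_-$, then $\phi'(u)\le0$, and (3.6) gives $X_0(u)x\le S$. If $u=u_-$, we again use (3.1).

Point 4 holds because a minimum of linear functions is superadditive. ∎

**Theorem 3.7.** *Suppose that the plants satisfy (2.1), that $0\le D\le\overline W$, and that for all delivery times $s<t$,*
$$-\alpha\,\omega\big(b(t-s)\big)\le D(t)-D(s)\le\alpha\,\omega\big(a(t-s)\big). \tag{3.7}$$
*Then $D$ can be served, and a CE exists.*

*Proof.* Fix an alternating sequence. At each stage of its reduction, define
$$\mathcal E=D(\text{first point})\,1_{\{\text{it is a peak}\}}-D(\text{last point})\,1_{\{\text{it is a trough}\}},$$
with $\mathcal E=0$ if no point remains. Initially, $\Sigma(D)$ equals $\mathcal E$ plus the increments of $D$ across the rising gaps. At the end, $\mathcal E\le\chi\overline W$. In particular, (3.2) holds if there are no gaps.

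Otherwise put $w_i=\omega(e_i)/e_i$, which is nonincreasing in $i$. Every gap present just before step $i$ is $w_i$-admissible. Indeed, a rising gap has $ax\ge S\ge e_i$, so
$$\Delta\le\alpha\omega(ax)\le\alpha w_iax.$$
A falling gap has $bx\ge|S|\ge e_i$, and the same argument applies.

Consider $\Phi=\mathcal E+\sum_{\text{gaps}}U_w$. At the start, with $w=w_1$, point 2 of Lemma 3.6 gives $\Phi=\Sigma(D)$. By point 3, lowering $w$ from $w_{i-1}$ to $w_i$ just before step $i$ does not decrease $\Phi$. We claim that the step itself decreases $\Phi$ by at most $w_ie_i=\omega(e_i)$.

- If three gaps merge, then $\mathcal E$ is unchanged and $\sum S^+$ falls by exactly $e_i$. Apply point 4.
- If the chosen gap is at an end and rising, then $\mathcal E$ is unchanged. By the first bound in point 1, the discarded potentials sum to at most $w_ie_i$.
- If the chosen gap is at an end and falling, then $\mathcal E$ grows by the total increment of $D$ across the discarded gaps. By the second bound in point 1, their potentials exceed this increment by at most $w_ie_i$.

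At the end $\Phi=\mathcal E\le\chi\overline W$, which proves (3.2). Propositions 3.5 and 3.2 complete the proof. ∎

The theorem requires no margin on capacity. If all its inequalities are strict, we may apply it to the plants scaled by $1-2\epsilon$ and the demand $D-\epsilon\overline W$, for small $\epsilon>0$. Adding $\epsilon\overline W_r$ to each production then gives the strictly feasible plan assumed in [14].

### 3.2. Sharpness of the margin

We first turn a martingale inequality into a market, and then construct the martingale.

**Lemma 3.8.** *Let $\beta>0$, let $0=w_0<w_1<\dots<w_n$, and put $\rho_i=w_i-w_{i-1}$. Let $N_0=0$, let $N_1,\dots,N_n$ be $\{0,1\}$-valued random variables, and let $Z$ be a bounded random variable. Suppose that*
$$-bw_i\le Z_i:=\mathbb E[Z\mid N_0,\dots,N_i]\le aw_i\qquad(0\le i\le n), \tag{3.8}$$
$$\beta\,\mathbb E[N_nZ]>\sum_{i=1}^n\rho_i\,\mathbb E\big[a(N_n-N_{i-1})^++b(N_n-N_{i-1})^-\big]. \tag{3.9}$$
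*Then for every $k\ge2$ there are $n$ plants, equally spaced delivery times, and a demand $D$ that can be served on every set of at most $k$ delivery times, while no translate $\beta D+\mathrm{const}$ can be served on the whole horizon.*

*Proof.* Replace $Z$ by $Z_n$. We may assume that the law of $(N_1,\dots,N_n)$ is rational. To arrange this, perturb its positive probabilities slightly, subtract the new mean from $Z$, and multiply $Z$ by a number slightly below one. Both (3.8) and (3.9) are preserved.

Let $B$ be a large common denominator of the conditional probabilities of each $N_i$ given its predecessors. Put $M=B^{3n}$, and for $1\le j\le M$ define
$$\xi_i(j)=\big\lfloor(j-1)/B^{3(n-i)}\big\rfloor\bmod B.$$
When $j$ is uniform, these digits are independent and uniform. Use $\xi_i$ to sample $N_i$ given its predecessors. All our random variables become functions of $j$, and $Z_i=\mathbb E[Z\mid\xi_1,\dots,\xi_i]$.

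Put $\ell_i=B^{3(n-i)+2}$. Dividing $\{1,\dots,M\}$ into consecutive blocks, we have two facts:

(a) $N_{i-1}$ is constant on each block of length $B\ell_i$.

(b) $Z-Z_{i-1}$ sums to zero on each block of length $\ell_i/B$.

Give plant $i$ the parameters $\rho_i$ and $\overline W_i=\rho_i\ell_i$. Take $T_j=j$ for $1\le j\le M+1$, and define $D$ by $D(j+1)-D(j)=Z(j)$ and $\min D=0$. Assume $B\ge kw_n/\min_i\rho_i$.

*Any $k$ delivery times can be served.* Set $\ell_0=\infty$ and $\ell_{n+1}=\rho_{n+1}=0$. We have $|Z-Z_i|\le w_n$, and an interval meets at most two blocks only partially. By (b) and (3.8), across an original gap of length $d$ the demand therefore moves in the direction of the gap by at most
$$w_id+2w_n\ell_{i+1}/B,\qquad\text{for every }0\le i\le n. \tag{3.10}$$
The case $i=0$ gives $0\le D\le\rho_1\ell_1\le\overline W$.

Take an alternating sequence with at most $k$ points, and put $\Lambda=\sum_le_l$. Choose $i$ with $\ell_{i+1}\le\Lambda\le\ell_i$. By Lemma 3.3 and (3.10), the deleted points contribute to $\Sigma(D)$ at most
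$$w_i\Lambda+kw_n\ell_{i+1}/B\le w_i\Lambda+\rho_{i+1}\ell_{i+1}\le\omega(\Lambda)\le\sum_l\omega(e_l).$$
A surviving point contributes at most $\chi\overline W$. Proposition 3.5, applied to the chosen subset of times, proves the claim.

*No translate of $\beta D$ can be served.* In (3.3), take $y_j=N_n(j)$ and, for plant $i$, take $z_j=N_{i-1}(j)$. Set the entries with index $0$ or $M+1$ to zero. Then
$$\langle y,\beta D+\mathrm{const}\rangle=M\beta\,\mathbb E[N_nZ].$$
By (a), $z$ has at most $M/(B\ell_i)$ downward steps, so the first term of $\Gamma_i$ is at most $M\rho_i/B$. The second term is $M$ times the $i$th summand in (3.9). If the translate could be served, the left side of (3.9) would exceed the right side by at most $w_n/B$. This is false for large $B$. ∎

**Theorem 3.9.** *For every $\beta>\alpha$ and every $k\ge2$, there are plants satisfying (2.1), equally spaced delivery times, and a demand $D$ such that:*

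1. *$D$ can be served on every set of at most $k$ delivery times;*
2. *no translate $\beta D+\mathrm{const}$ can be served.*

*In particular, Theorem 3.7 fails if $\alpha$ is replaced by any larger number.*

*Proof.* We construct random variables satisfying Lemma 3.8.

Let $\delta_t$ be a Markov chain on $\{0,1\}$ that leaves state $1$ at rate $q_1=a$ and state $0$ at rate $q_0=b$, with $\mathbb P(\delta_0=1)=b$. Fix $u_0\in(u_-,u_+)$ and let
$$\dot u_t=\delta_t-u_t.$$
Freeze both coordinates at the first time $\tau$ at which $u_t$ reaches $u_-$ or $u_+$. The possible terminal states are $(1,u_+)$ and $(0,u_-)$.

For $F(\delta,u)$ continuously differentiable in $u$, write $F[t]=F(\delta_t,u_t)$ and
$$\mathcal AF=F+(\delta-u)\partial_uF+q_\delta\big(F(1-\delta,u)-F(\delta,u)\big).$$
This is the generator plus the identity. Dynkin's formula (see [7]) says that
$$e^{t\wedge\tau}F[t]-\int_0^{t\wedge\tau}e^s(\mathcal AF)[s]\,ds \tag{3.11}$$
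is a martingale.

Put $\zeta=\delta-b$ and $X=X_\delta(u)$. We have
$$X_1-X_0=\eta H',\qquad(1-u)X_1'=a\eta H',\qquad uX_0'=b\eta H'.$$
Using these identities and (2.2), we find for both values of $\delta$ that
$$\begin{gathered}\mathcal A\zeta=0,\qquad\mathcal AX=X,\qquad\mathcal A(\zeta X)=q_\delta\eta H',\\ \mathcal A(\eta g)=\mathcal A(\eta\zeta H)=q_\delta\eta H'-\zeta X.\end{gathered} \tag{3.12}$$
Thus $e^{t\wedge\tau}\zeta[t]$ is a martingale of mean zero with values in $[-be^t,ae^t]$. Also, $X[t]+b$ is a martingale with values in $[0,1]$.

*The random variables.* Fix $t^*>0$ and a partition $0=t_1<\dots<t_n=t^*$. Put
$$\sigma=t^*\wedge\tau,\qquad w_i=e^{t_i}\ \ (i\ge1),\qquad Z=e^\sigma\zeta[t^*],\qquad N_i=\delta_{t_i}\ \ (1\le i<n).$$
Given the path up to $t^*$, let $N_n$ equal $1$ with probability $X[t^*]+b$, and $0$ otherwise. Then (3.8) holds, and
$$\mathbb E[N_nZ]=Y:=\mathbb E\big[e^\sigma\big(\zeta(X+b)\big)[t^*]\big].$$

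The first summand in (3.9) is at most $1$. For $i\ge2$, condition the bracket in the $i$th summand on the path up to $t_{i-1}$. The result is $b(a-X)$ if $\delta=1$ and $a(X+b)$ if $\delta=0$. Both cases are given by the function
$$\kappa=ab-(\delta-a)X,$$
which vanishes at the terminal states. The function $t\mapsto\mathbb E\,\kappa[t]$ is continuous, so the sum over $i\ge2$ converges, as the mesh tends to zero, to
$$I:=\mathbb E\int_0^\sigma e^t\kappa[t]\,dt.$$
It therefore suffices to show that, as $t^*\to\infty$,
$$Y\to\infty\qquad\text{and}\qquad I=\alpha Y+O(1). \tag{3.13}$$

*Growth of $Y$.* By (2.4), we may define
$$H_0=H(u_+)-\frac{g(u_+)}a=H(u_-)+\frac{g(u_-)}b,\qquad G=g-\zeta(H-H_0).$$
The function $G$ vanishes at both terminal states. Moreover,
$$\partial_uG(1,u)=-uH'<0,\qquad\partial_uG(0,u)=(1-u)H'>0.$$
So these zeros are simple, and $G$ is positive elsewhere on $\{0,1\}\times[u_-,u_+]$. By (3.12), $\mathcal AG=0$, and hence
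$$\mathbb E\big[e^\sigma G[t^*]\big]=\mathbb E\,G[0]>0. \tag{3.14}$$
If $\mathbb Ee^\tau$ were finite, dominated convergence would make the left side tend to zero. Thus $\mathbb Ee^\tau=\infty$. Since $q_\delta\eta H'$ is bounded below by a positive constant, (3.11) and (3.12) give
$$Y=\mathbb E(\zeta X)[0]+\mathbb E\int_0^\sigma e^t(q_\delta\eta H')[t]\,dt\longrightarrow\infty.$$

*Evaluation of $I$.* Since $\kappa=ab-\zeta X-(b-a)X$, the identities (3.12) give $\mathcal A(\kappa+\eta g)=\kappa$. Consider
$$\Xi=\kappa+\eta g+u_-\zeta-\alpha\zeta(X+b).$$
At $(1,u_+)$ it equals $a(1-u_++u_--\alpha)$, which is zero by (2.4). At $(0,u_-)$ it equals $bu_--bu_-=0$. As $\Xi$ is smooth in $u$, its absolute value is at most a constant multiple of $G$. Using (3.11), $\mathbb EZ=0$ and (3.14), we obtain
$$I=\alpha Y+\mathbb E\big[e^\sigma\Xi[t^*]\big]-\mathbb E(\kappa+\eta g)[0]=\alpha Y+O(1).$$

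This proves (3.13). Hence (3.9) holds for large $t^*$ and a fine partition, and Lemma 3.8 gives points 1 and 2.

For the last assertion, it suffices to consider $\alpha<\beta\le1$. By point 1, the demand $\beta D$ lies in $[0,\overline W]$ and satisfies (3.7) with $\beta$ in place of $\alpha$. By point 2 and Proposition 3.2, it has no CE. ∎

### 3.3. Equal and unequal ramp limits

**Proposition 3.10.** *Let $\theta=0.739085\ldots$ be the solution of $\theta=\cos\theta$. Then*
$$\alpha(1/2)=1-\sin\theta=0.326387\ldots$$
*Moreover, $\alpha(a)\sim a\log(1/a)$ as $a\to0$.*

*Proof.* For $a=b=1/2$, substitute $u=(1+\sin\varphi)/2$. Then $g=\frac12\cos\varphi$ and $H=\varphi+\pi/2$. By symmetry, $u_\pm$ correspond to $\varphi=\pm\theta$ for some $\theta\in(0,\pi/2)$. Equations (2.4) become $\theta=\cos\theta$ and $\alpha=1-\sin\theta$.

For $a<1/2$, write
$$H(u_+)-H(u_-)=\int_{v_-}^{v_+}\frac{v^{a-1}}{1+v}\,dv.$$
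Since $v_-\le1$, splitting at $v=1$ bounds the integral by $(1+\log(b/\eta))/b$. The function $\eta(1+\log(b/\eta))$ increases on $(0,b]$, and $\eta<a^bb^a\sim a$. This gives the asymptotic upper bound.

For the lower bound, choose $\eta=a$ in (2.3). Then $v_+=1$, and the integral is at least $v_-^a\log(1/(2v_-))\sim\log(1/a)$. ∎

Thus no positive margin works for all ratios of up to down limits. Equal limits, in turn, correspond to the problem from interpolation theory. By a *concave modulus* we mean a continuous, nondecreasing, concave function on $[0,\infty)$ that vanishes at zero.

**Corollary 3.11.** *Put $\gamma=1/(1-\sin\theta)$. Let $\omega_1,\omega_2,\dots$ be concave moduli with $\sum_i\omega_i(1)<\infty$, and suppose that $f:[0,1]\to\mathbb R$ satisfies*
$$|f(s)-f(t)|\le\sum_i\omega_i(|s-t|).$$
*Then $f=f(0)+\sum_if_i$, with uniform convergence, where $|f_i(s)-f_i(t)|\le\gamma\,\omega_i(|s-t|)$. No smaller constant has this property.*

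*Proof.* Take the grid of mesh $2^{-l}$ in $[0,1]$, and combine the moduli with $i>l$ into one. At the grid distances, each resulting modulus agrees with a finite sum of functions $\min(\overline W_r,\rho_rx/2)$. To see this, interpolate it linearly and continue it as a constant after $1$.

Apply Theorem 3.7 with $a=1/2$ to these plants, enlarged by $\gamma$, and to the demand $f-\min f$. Group the productions by modulus and subtract their values at $0$. This gives the required decomposition on the grid.

A diagonal subsequence converges at every dyadic point, and each limit $f_i$ extends continuously to $[0,1]$. The tails are bounded by those of $\gamma\sum_i\omega_i(1)$, so the identity passes to the limit and the convergence is uniform.

Now suppose that some $\gamma'<\gamma$ had the stated property. Take the example of Theorem 3.9 with $a=1/2$, $\beta=1/\gamma'$ and $k=2$, and rescale time to $[0,1]$. The function
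$$f(t)=\min_j\big[D(T_j)+\omega(|t-T_j|/2)\big]$$
extends $D$ and has modulus at most $\sum_r\min(\overline W_r,\rho_rx/2)$. Decompose it with constant $\gamma'$. The functions $\beta(f_r-\min f_r)$ are feasible productions, and their sum is a translate of $\beta D$. This contradicts Theorem 3.9. ∎

By Peetre's formula [12], $\inf_{h\in C^1}(\|f-h\|_\infty+t\|h'\|_\infty)=\frac12\tilde\omega_f(2t)$, where $\tilde\omega_f$ is the least concave majorant of the modulus of continuity of $f$. Corollary 3.11 therefore identifies $\gamma$ as the $K$-divisibility constant of $(C,C^1)$ with this seminorm. Concave bounds that do not vanish at zero are covered by taking their minimum with $\tilde\omega_f$. The extension formula in the proof is McShane's [13].

## 4. Conclusions

For plants with a common ratio of up to down ramp limits, we have found the largest fraction of the fleet's ramping capability that demand may use while an equilibrium remains guaranteed. The guarantee does not depend on the number of plants, the horizon, fuel prices or risk preferences. For equal limits the fraction is $1-\sin\theta$ with $\theta=\cos\theta$, and it tends to zero as the limits become very unequal.

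The examples that approach the bound use many plants and long horizons. We have not determined the best margin for a prescribed number of plants, or for fleets whose ratios vary within a prescribed range.
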